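# Automatic Adaptation of Minimax Robust Function Reconstruction to Unknown Smoothness

Claude

*Autonomous unpublished manuscript*

***Abstract*— When each observation of a function is known to within a tolerance $\Delta$, the minimax robust reconstruction in a reproducing kernel Hilbert space (RKHS) is the admissible function of least norm. It does not depend on the assumed norm bound. This paper asks whether its accuracy depends on the assumed smoothness. The RKHS is the Sobolev space of integer order $m>d/2$ on the $d$-dimensional cube or torus, with a standard norm. The $N$ observation points are random, with density bounded above and below. The noise has known range $[-\Delta,\Delta]$ and has mass of order $t^\alpha$ within $t\Delta$ of each endpoint, where $1\le\alpha<2$. Uniform noise has $\alpha=1$. It is shown that, outside an event of explicitly bounded probability, the reconstruction obeys an $L_2$ oracle inequality with no logarithmic factor. Consequently, with no tuning, it attains in probability the optimal rate $N^{-r/(\alpha r+d)}$ on Sobolev balls of every order $r>d/2$ up to $m$ on the cube and up to $2m$ on the torus. The same holds on a range of spatially inhomogeneous Besov balls. The true function need not belong to the RKHS. On the torus, the limit $2m$ is shown to be exact.**

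## I. Introduction

Barton [1] studied the recovery of a function in an RKHS $\mathcal H$ from the information that $\|f\|_{\mathcal H}^2\le M$ and that the values of $f$ at the observation points lie in a convex set. He proved that, when these values do not determine $f$, the admissible function of least norm minimizes the worst-case error in $\mathcal H$, whatever the value of $M$. One of his three examples is the box of half-width $\Delta$ about a nominal observation vector $\mathbf y$, for which the *minimax robust reconstruction* is

$$\hat f=\arg\min\left\{\|g\|_{\mathcal H}: g\in\mathcal H,\ |g(v_n)-y_n|\le\Delta,\ n=1,\dots,N\right\}. \tag{1}$$

Thus one need not know how large $f$ is. We ask whether one needs to know how smooth it is. If $f$ is smoother than a typical member of $\mathcal H$, does (1) benefit? If $f$ is too rough to belong to $\mathcal H$, or is rough only in a few places, does (1) still work? Problem (1) has no smoothing parameter that could be adjusted to these situations. Nevertheless, we find that for random noise filling the box it makes the correct adjustment, separately at each location.

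Fix an integer $m>d/2$. We treat two domains together:

$$\Omega=[0,1]^d \text{ with } \mu=m,\qquad\qquad \Omega=\mathbb R^d/\mathbb Z^d \text{ with } \mu=2m .$$

Let $\mathcal H=H^m(\Omega)$, with reproducing kernel $K$ and inner product

$$\langle u,g\rangle_{\mathcal H}=\int_\Omega \left(ug+\nabla^m u\cdot\nabla^m g\right), \tag{2}$$

where $\nabla^j$ is the tensor of partial derivatives of order $j$. The unknown function $f$ is continuous, and $y_n=f(v_n)+\xi_n$. The pairs $(v_n,\xi_n)$ are independent and identically distributed, $v_n$ has a density with values in $[c_0,1/c_0]$, and $|\xi_n|\le\Delta$. For both signs and some $1\le\alpha<2$, we assume

$$c_0t^\alpha\le \mathbb P\left(\Delta\pm\xi_n\le t\Delta \mid v_n\right)\le t^\alpha/c_0,\qquad 0<t\le2. \tag{3}$$

The noise need not be symmetric or centered. The main example is uniform noise, which arises exactly in subtractively dithered quantization. There $\alpha=1$, and $\Delta$ is half the quantizer step.

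Deterministic error bounds for kernel methods with a tolerance $\Delta$ contain a term of order $\Delta$ that does not decay with $N$ [2]. For finite-dimensional signal spaces, choosing a signal that meets all the tolerances is called consistent reconstruction, and mean squared errors of order $N^{-2}$ are known [3]–[5]. Nonparametric rates under endpoint conditions like (3) were studied in [6].

The closest adaptive results we know are the following. Jirak, Meister and Reiß [7] adapt to unknown Hölder smoothness and endpoint exponent in one dimension, using Lepski's method and a Hill estimator. Their noise is one-sided, so they need no value of $\Delta$. Chichignoud [8] obtains pointwise adaptation on Hölder classes under multiplicative uniform noise, again by Lepski's method. For sub-Gaussian noise, Grasmair, Li and Munk [9] minimize a Sobolev norm under multiscale constraints and obtain adaptation over a range of smoothness, up to logarithmic factors.

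Our result uses only the pointwise constraints in (1). It holds in every dimension, loses no logarithm, and covers functions whose smoothness varies in space. It has the form of the ideal-risk inequalities of Donoho and Johnstone [10] for wavelet thresholding. We know of no earlier inequality of this kind for (1).

Section II proves the oracle inequality. Section III derives rates from it, proves their optimality, and makes comparisons with other methods. Section IV concludes.

## II. Results

Call $g\in\mathcal H$ *admissible* if it satisfies the constraints in (1), that is, if

$$-(\Delta-\xi_n)\le g(v_n)-f(v_n)\le\Delta+\xi_n\quad\text{for all } n. \tag{4}$$

The points $v_n$ are almost surely distinct. Hence $\hat f$ exists and has a unique expansion $\sum_n a_nK(\cdot,v_n)$. Let $\hat n$ be the number of nonzero coefficients. We write $\|\cdot\|$ for the norm of $L_2(\Omega)$. In this section, positive constants $c,C$ depend only on $d,m,\alpha,c_0$.

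Let $\mathcal D$ be the family of dyadic cubes in $\Omega$ of side at most $1/4$. A cube $Q$ has side $\ell_Q$ and volume $|Q|$, and $Q^*$ is its closed concentric double, intersected with $\Omega$. Define the *local approximation error* and the *local noise level* by

$$b_Q=\min_{\deg p<\mu}\|f-p\|_{L_\infty(Q^*)}+\ell_Q^{\mu}\|f\|_\infty,\qquad s_Q=\Delta\,(N|Q|)^{-1/\alpha},$$

where $p$ ranges over polynomials. By (3), $s_Q$ is the typical size of the smallest margin $\Delta\pm\xi_n$ among the observations in $Q$. Put

$$\mathcal R_N(f)=\Delta^2N^{-2/\alpha}+\sum_{Q\in\mathcal D}|Q|\min\{b_Q,s_Q\}^2 .$$

At each location and scale, this charges the smaller of two costs: ignoring the detail of $f$, or estimating it.

*Theorem 1.* In the setting of Section I, there are constants $A,C,N_0$, depending only on $d,m,\alpha,c_0$, with the following property. Let $N\ge N_0$, and let $\ell_*$ be the smallest dyadic length with $\ell_*^d\ge A(\log N)/N$. For every continuous $f$ there is an event $G$ with

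$$\mathbb P(G^c)\le \frac1N+C(\log N)^2\sum_{\ell_Q=\ell_*}\left(\frac{b_Q}{\Delta}\right)^{2\alpha} \tag{5}$$

such that

$$\mathbb E\left[\mathbf 1_G\|\hat f-f\|^2\right]\le C\,\mathcal R_N(f), \tag{6}$$

$$\mathbb E\left[\mathbf 1_G\,\hat n\right]\le CN\left(\mathcal R_N(f)/\Delta^2\right)^{\alpha/2}. \tag{7}$$

The proof compares $\hat f$ with a smooth admissible function built on a random mesh. That function may have a very large norm in $\mathcal H$, so the comparison has to be made locally. This is possible because the constraints (4) are preserved by convex combinations whose weights vary with position. The mesh is used only in the analysis.

We use four deterministic lemmas and the following standard inequalities. For a cube $Q$ of side $\ell$, $u\in H^m(Q)$ and $0\le j\le m$, the Bramble–Hilbert lemma and the scaled Sobolev and interpolation inequalities [11], [12] give

$$\min_{\deg p<m}\|u-p\|_{L_\infty(Q)}\le C\ell^{m-d/2}\|\nabla^mu\|_{L_2(Q)}, \tag{8}$$

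$$\ell^{d/2}\|u\|_{L_\infty(Q)}+\ell^j\|\nabla^ju\|_{L_2(Q)}\le C\left(\|u\|_{L_2(Q)}+\ell^m\|\nabla^mu\|_{L_2(Q)}\right). \tag{9}$$

Divide each cube into $k^d$ equal *cells*. By Markov's inequality for polynomials, we can fix a power of two $k=k(d,m)$ such that every polynomial $p$ of degree less than $m$ oscillates by at most $\frac12\|p\|_{L_\infty(Q)}$ on each cell of $Q$. The first lemma is a one-sided version of the sampling inequalities of scattered data approximation [13].

*Lemma 1.* Let $u\in H^m(Q)$ and $\tau\ge0$. Suppose each cell of $Q$ contains a point where $u\le\tau$ and a point where $u\ge-\tau$. Then

$$\int_Qu^2\le C\left(|Q|\tau^2+\ell_Q^{2m}\int_Q|\nabla^mu|^2\right).$$

*Proof.* Let $p$ attain the minimum in (8), and call that minimum $\varepsilon$. Take a cell on whose closure $|p|$ attains its maximum. On this cell, $p$ has constant sign and $|p|\ge\frac12\|p\|_{L_\infty(Q)}$. Evaluating at the appropriate one of the two given points yields $\frac12\|p\|_{L_\infty(Q)}\le\tau+\varepsilon$. Hence $\|u\|_{L_\infty(Q)}\le2\tau+3\varepsilon$, and (8) finishes the proof. ∎

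Next we construct a slowly varying mesh by Whitney's method [14]. Let $0<\gamma\le1/4$, and let $\mathcal B\subset\mathcal D$ be a finite family containing all cubes of side $1/4$. With distances measured in the maximum norm, set

$$h(x)=\min_{B\in\mathcal B}\left\{\ell_B+\gamma\operatorname{dist}(x,B)\right\}.$$

This function is $\gamma$-Lipschitz and at most $1/4$. Let $\mathcal P$ consist of the maximal cubes $Q\in\mathcal D$ with $\ell_Q<\inf_Qh$.

*Lemma 2.* The following hold, with constants independent of $\gamma$ and $\mathcal B$.

(a) $\mathcal P$ is a finite partition of $\Omega$, no member of $\mathcal P$ belongs to $\mathcal B$, and all members have side at least $\frac12\min_{B\in\mathcal B}\ell_B$.

(b) For each $Q\in\mathcal P$ there is $B\in\mathcal B$ with

$$\ell_B\le2\ell_Q,\qquad \operatorname{dist}(Q,B)\le3\ell_Q/\gamma. \tag{10}$$

(c) For $Q\in\mathcal P$, we have $\ell_Q/2\le h\le3\ell_Q$ on $Q^*$. The sets $Q^*$ have bounded overlap. There is a smooth partition of unity $\phi_Q\ge0$, with $\phi_Q$ supported in $Q^*$ and $|\nabla^j\phi_Q|\le C\ell_Q^{-j}$ for $j\le2m$.

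(d) There is a smooth function $w$ with $0<w\le1$ and

$$ch^{2m}\le w\le Ch^{2m},\qquad |\nabla^jw|\le C\gamma h^{2m-j}\quad(1\le j\le m). \tag{11}$$

*Proof.* Every cube of side $\frac12\min_B\ell_B$ satisfies $\ell_Q<\inf_Qh$, and no cube in $\mathcal B$ does. This proves (a).

Each $Q\in\mathcal P$ has a parent in $\mathcal D$. By maximality, the closure of the parent contains a point $z$ with $h(z)\le2\ell_Q$. A cube $B$ attaining the minimum that defines $h(z)$ satisfies (10).

On $Q^*$, the Lipschitz property gives $\ell_Q-\gamma\ell_Q/2\le h\le2\ell_Q+5\gamma\ell_Q/2$. Thus cubes whose doubles meet have sides within a factor of 6, and the overlap is bounded. Rescale a fixed nonnegative bump function so that it equals one on $Q$ and is supported inside the double of $Q$. Dividing these bumps by their sum gives (c).

For (d), let $z_Q$ be the center of $Q$ and put $w=\sum_Q h(z_Q)^{2m}\phi_Q$. If $x\in Q^*$, then $|h(z_Q)-h(x)|\le\gamma\ell_Q\le2\gamma h(x)$. This gives the first part of (11). Since $\sum_Q\nabla^j\phi_Q=0$ for $j\ge1$,

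$$\nabla^jw(x)=\sum_Q\left(h(z_Q)^{2m}-h(x)^{2m}\right)\nabla^j\phi_Q(x),$$

which gives the second part. ∎

The next lemma is the local comparison. Weighting an energy estimate by a power of a slowly varying mesh size is a device from finite element analysis; see, for example, [15].

*Lemma 3.* The following holds if $\gamma=\gamma(d,m)$ is small enough. Let $g$ be smooth and admissible, and suppose that $u=\hat f-g$ satisfies the hypothesis of Lemma 1 on each $Q\in\mathcal P$, with $\tau=\tau_Q$. Then $\|u\|\le C(S+Z)$, where

$$S^2=\sum_{Q\in\mathcal P}|Q|\tau_Q^2,\qquad Z=\|h^\mu g\|+\|h^\mu\nabla^\mu g\|.$$

*Proof.* Put $X=\|h^m\nabla^mu\|$. Summing Lemma 1 and the square of (9) over $\mathcal P$ gives

$$\|h^j\nabla^ju\|\le C(X+S),\qquad 0\le j\le m. \tag{12}$$

For $0\le t\le1$, the function $\hat f-twu=(1-tw)\hat f+twg$ is admissible. Minimality of $\hat f$ therefore implies $\langle\hat f,wu\rangle_{\mathcal H}\le0$, or

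$$\langle u,wu\rangle_{\mathcal H}\le-\langle g,wu\rangle_{\mathcal H}. \tag{13}$$

By Leibniz's rule, (11) and (12),

$$\nabla^m(wu)=w\nabla^mu+E,\qquad \|h^{-m}E\|\le C\gamma\sum_{j<m}\|h^j\nabla^ju\|\le C\gamma(X+S).$$

The left side of (13) is thus at least $cX^2-C\gamma X(X+S)$.

On the right side, $|\int gwu|\le C\|h^\mu g\|\,\|u\|$ because $h\le1$ and $\mu\le2m$. On the cube, the remaining term satisfies

$$\left|\int\nabla^mg\cdot\nabla^m(wu)\right|\le\|h^m\nabla^mg\|\,\|h^{-m}\nabla^m(wu)\|\le CZ(X+S).$$

On the torus, $m$ integrations by parts bound the same term by $C\|h^{2m}\nabla^{2m}g\|\,\|u\|\le CZ(X+S)$. In both cases,

$$X^2\le C(\gamma X+Z)(X+S),$$

with $C$ independent of $\gamma$. Choosing $C\gamma\le1/2$ gives $X\le C(S+Z)$. Now apply (12) with $j=0$. ∎

We fix this value of $\gamma$. Call observation $n$ *tight for $Q$* if $v_n\in Q^*$ and $\Delta-|\xi_n|<2b_Q$. Call $Q$ *bad* if $b_Q>s_Q$, or if at least two observations are tight for $Q$. Allowing one tight observation is what will produce the square in $\mathcal R_N(f)$.

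*Lemma 4.* If no cube of $\mathcal P$ is bad, there is a smooth admissible $g$ such that, on each $Q\in\mathcal P$,

$$|g-f|+h^\mu|g|+h^\mu|\nabla^\mu g|\le Cs_Q. \tag{14}$$

*Proof.* For each $Q\in\mathcal P$, take a polynomial of degree less than $\mu$ that is within $b_Q$ of $f$ on $Q^*$. If an observation $n$ is tight for $Q$, add a constant so that the polynomial agrees with $f$ at $v_n$. The resulting polynomial $p_Q$ satisfies

$$|p_Q-f|\le2b_Q\le2s_Q\quad\text{on } Q^*.$$

It satisfies (4) at every $v_n\in Q^*$: its error is zero at the tight observation, and both margins are at least $2b_Q$ at the others. Hence $g=\sum_Q\phi_Qp_Q$ is admissible.

Let $x\in Q\in\mathcal P$. Every $T\in\mathcal P$ with $x\in T^*$ has side comparable to $\ell_Q$, so $s_T\le Cs_Q$. This bounds the first term of (14). The second is then bounded using $\ell_Q^\mu\|f\|_\infty\le b_Q\le s_Q$.

For each such $T$, the box $Q^*\cap T^*$ contains $x$ and has all sides at least $\min\{\ell_Q/2,\ell_T\}$. On this box $|p_T-p_Q|\le Cs_Q$, so Markov's inequality gives $|\nabla^j(p_T-p_Q)(x)|\le Cs_Q\ell_Q^{-j}$. Near $x$ we have $g=p_Q+\sum_T\phi_T(p_T-p_Q)$ and $\nabla^\mu p_Q=0$. Leibniz's rule now bounds the third term. ∎

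*Proof of Theorem 1.* By (3), a given observation is tight for $Q$ with probability at most

$$C|Q|(b_Q/\Delta)^\alpha=CN^{-1}(b_Q/s_Q)^\alpha. \tag{15}$$

A union bound over pairs of observations gives

$$\mathbb P(Q\text{ is bad})\le C\pi_Q,\qquad \pi_Q=\min\{1,b_Q/s_Q\}^{2\alpha}.$$

Let $G$ be the event that no cube of side $\ell_*$ is bad and that every cell of every such cube contains at least two observation points. If a cell contains fewer than two points, it misses one of the two halves of the sample. The second requirement therefore fails with probability at most $C\ell_*^{-d}\exp(-cN\ell_*^d)$, which is at most $1/N$ when $A$ is large. When $\ell_Q=\ell_*$, we have $\pi_Q\le(N\ell_*^d)^2(b_Q/\Delta)^{2\alpha}$. This proves (5). We choose $N_0\ge6$ so that $\ell_*\le1/8$ for $N\ge N_0$.

For $Q\in\mathcal D$, let

$$\sigma_Q=\max_{T,\ \pm}\ \min\left(\{\Delta\pm\xi_n:v_n\in T\}\cup\{2\Delta\}\right),$$

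where the maximum is over the cells $T$ of $Q$ and both signs. By (3),

$$\mathbb P(\sigma_Q>t\Delta)\le2k^d\exp(-cN|Q|t^\alpha),\qquad t>0.$$

Hence $\mathbb E\sigma_Q^2\le Cs_Q^2$. This remains true if any fixed set of at most three observations is deleted.

We claim that for all $B,Q\in\mathcal D$,

$$\mathbb E\left[\mathbf 1_{\{B\text{ bad}\}}\left(s_Q^2+\sigma_Q^2\right)\right]\le C\pi_Bs_Q^2. \tag{16}$$

If $b_B>s_B$, then $\pi_B=1$ and the claim follows from the moment bound. Otherwise, bound the indicator by the sum, over pairs $i<j$, of the indicators that $i$ and $j$ are both tight for $B$. Deleting these two observations can only increase $\sigma_Q$, and makes it independent of that event. Then (15) gives (16).

Now let $\mathcal B$ consist of all cubes of side $1/4$ and all bad cubes of side greater than $\ell_*$. By Lemma 2(a), the cubes of $\mathcal P$ have side at least $\ell_*$, and on $G$ none of them is bad. Take $g$ from Lemma 4.

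On $G$, every cell of every $Q\in\mathcal P$ contains an observation point. Applying (4) to $\hat f$ and using (14), we see that $\hat f-g$ satisfies the hypothesis of Lemma 3 with $\tau_Q=\sigma_Q+Cs_Q$. Therefore, on $G$,

$$\|\hat f-f\|^2\le C\sum_{Q\in\mathcal P}|Q|\left(s_Q^2+\sigma_Q^2\right)\le C\sum_{B\in\mathcal B}\ \sum_{Q\in\mathcal N(B)}|Q|\left(s_Q^2+\sigma_Q^2\right), \tag{17}$$

where $\mathcal N(B)$ is the nonrandom family of all $Q\in\mathcal D$ satisfying (10).

The family $\mathcal N(B)$ has at most $C$ cubes of each size, and all have side at least $\ell_B/2$. Since $\alpha<2$, the quantity

$$|Q|s_Q^2=\Delta^2N^{-2/\alpha}|Q|^{1-2/\alpha}$$

decreases geometrically as the side doubles. Hence $\sum_{Q\in\mathcal N(B)}|Q|s_Q^2\le C|B|s_B^2$. Take expectations in (17), treating the cubes of side $1/4$ separately and using (16) for the others. This yields

$$\mathbb E\left[\mathbf 1_G\|\hat f-f\|^2\right]\le C\Delta^2N^{-2/\alpha}+C\sum_{B\in\mathcal D}|B|s_B^2\pi_B .$$

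Since $\alpha\ge1$, we have $s_B^2\pi_B\le\min\{b_B,s_B\}^2$. This proves (6).

For (7) we use the leave-one-out argument familiar from support vector machines [16]. Let $\hat f_n$ solve (1) with observation $n$ deleted. Let $G_n$ be the event that, for this reduced sample, no cube of side $\ell_*$ is bad and each of their cells contains an observation point. The values of $s_Q$ and $\ell_*$ are left unchanged. Then $G\subset G_n$. The proof of (6) used only one point per cell, so it also gives

$$\mathbb E\left[\mathbf 1_{G_n}\|\hat f_n-f\|^2\right]\le C\mathcal R_N(f).$$

If $\hat f_n$ satisfies the deleted constraint, then $\hat f_n=\hat f$ and $a_n=0$. Given the other observations, (3) shows that this constraint is violated with probability at most

$$C\Delta^{-\alpha}\int|\hat f_n-f|^\alpha\le C\Delta^{-\alpha}\|\hat f_n-f\|^\alpha .$$

By Jensen's inequality, $\mathbb P(G_n\cap\{a_n\ne0\})\le C(\mathcal R_N(f)/\Delta^2)^{\alpha/2}$. Summing over $n$ proves (7). ∎

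## III. Discussion

We now apply Theorem 1 to smoothness classes. Let $1\le q\le2$, $d/q<r\le\mu$ and $R>0$. Constants may now depend also on $r$ and $q$. Let $\mathcal A(r,q,R)$ be the set of continuous $f$ such that

$$\Big(\sum_{\ell_Q=\ell}|Q|\,b_Q^q\Big)^{1/q}\le R\ell^r\quad\text{for every dyadic }\ell\le1/4. \tag{18}$$

For $d/q<r<\mu$, the characterization of Besov spaces by local polynomial approximation [17, Sec. 3.5.1] gives (18) with $R=C\|f\|_{B^r_{q,\infty}}$. For $r=\mu$, the Bramble–Hilbert lemma gives it with $R=C\|f\|_{W^{\mu,q}}$. In particular, every $f\in H^r(\Omega)$ with $d/2<r\le\mu$ satisfies (18) with $q=2$. The classes with $q<2$ allow the roughness of $f$ to be concentrated in small regions. Put

$$\varepsilon_N=R^{d/(\alpha r+d)}\left(\Delta^\alpha/N\right)^{r/(\alpha r+d)} .$$

*Corollary 1.* In the setting of Section I, fix $R$ and $\Delta$, and let $1\le q\le2$ and $d/q<r\le\mu$. For every $t>0$,

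$$\limsup_{N\to\infty}\ \sup_{f\in\mathcal A(r,q,R)}\mathbb P\left(\|\hat f-f\|>t\varepsilon_N\right)\le C/t^2 .$$

Moreover, $\hat n=O(N^{d/(\alpha r+d)})$ in probability, uniformly over the class.

*Proof.* Write $s(\ell)=\Delta(N\ell^d)^{-1/\alpha}$. Since $\min\{b,s\}^2\le s^{2-q}b^q$, the cubes of side $\ell$ contribute at most

$$\min\left\{s(\ell)^2,\ s(\ell)^{2-q}R^q\ell^{rq}\right\}$$

to $\mathcal R_N(f)$. The first expression is a multiple of a negative power of $\ell$. The second is a multiple of a positive power, because $rq>d\ge(2-q)d/\alpha$. Both equal $\varepsilon_N^2$ when $s(\ell)=R\ell^r$. Summing two geometric series gives

$$\mathcal R_N(f)\le\Delta^2N^{-2/\alpha}+C\varepsilon_N^2,$$

and the first term is $o(\varepsilon_N^2)$.

Since $2\alpha\ge q$, (18) also gives

$$\sum_{\ell_Q=\ell_*}b_Q^{2\alpha}\le\left(R\ell_*^{\,r-d/q}\right)^{2\alpha}.$$

Thus the right side of (5) tends to zero uniformly over the class. Both assertions follow from (6), (7) and Markov's inequality. ∎

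The reconstruction (1) is the same for all values of $r,q,R$ and $\alpha$.

### A. *Optimality*

No method has a better rate, even if it is given these four parameters. The proof is the usual application of Assouad's lemma.

*Theorem 2.* Let the $v_n$ be uniform on $\Omega$. Let the noise be independent of them, with density proportional to $(\Delta^2-t^2)^{\alpha-1}$ on $(-\Delta,\Delta)$, where $1\le\alpha<2$. Fix $r,q,R$ as in Corollary 1. For all large $N$, every estimator $\tilde f$ satisfies

$$\sup_{f\in\mathcal A(r,q,R)}\mathbb P\left(\|\tilde f-f\|\ge c\varepsilon_N\right)\ge c .$$

The same holds for the balls of radius $R$ in the Sobolev and Besov spaces above.

*Proof.* Choose a dyadic $\ell$ for which $R\ell^r$ and $s(\ell)$ are both comparable to $\varepsilon_N$. Fix a nonzero smooth $\psi\ge0$ with compact support in $(0,1)^d$, and let $\psi_T$ be its copy of the same height on a cube $T$. For a small constant $\kappa$, put

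$$f_\omega=\kappa R\ell^r\sum_{\ell_T=\ell}\omega_T\psi_T,\qquad \omega_T\in\{0,1\}.$$

Then $\|\nabla^jf_\omega\|_\infty\le C\kappa R\ell^{r-j}$ for $j\le\mu$. By Taylor's theorem,

$$b_Q\le C\kappa R\ell^r\min\{1,(\ell_Q/\ell)^\mu\}\le C\kappa R\ell_Q^r.$$

By interpolation, the Sobolev and Besov norms of order $r$ are also at most $C\kappa R$. For small $\kappa$, every $f_\omega$ therefore lies in the class under consideration.

The squared Hellinger distance between the noise density and its translate by $\theta\Delta$ is $O(|\theta|^\alpha)$. Indeed, the points within $2|\theta|\Delta$ of the endpoints contribute $O(|\theta|^\alpha)$. Differentiating the square root of the density bounds the remaining contribution by $C\theta^2\int_{|\theta|}^1x^{\alpha-3}\,dx=O(|\theta|^\alpha)$.

Changing one coordinate of $\omega$ thus changes the law of the data by a squared Hellinger distance of at most

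$$CN\ell^d(\kappa R\ell^r/\Delta)^\alpha\le C\kappa^\alpha\le1.$$

Let $f_{\tilde\omega}$ be a member of the family nearest to $\tilde f$. By Assouad's lemma [18, Thm. 2.12], there is an $\omega$ for which the expected fraction of incorrect coordinates of $\tilde\omega$ is at least $c$. That fraction is then at least $c/2$ with probability at least $c/2$. On this event, $\|\tilde f-f_\omega\|\ge\frac12\|f_{\tilde\omega}-f_\omega\|\ge c'\varepsilon_N$. ∎

On the torus, the range of adaptation ends exactly at $2m$. Further smoothness does not improve the rate for any nonzero function.

*Theorem 3.* In the setting of Section I, let $\Omega$ be the torus and let $f\in C^{2m}(\Omega)$ be nonzero. There is $c_f>0$, independent of $N$, such that

$$\mathbb P\left(\|\hat f-f\|\ge c_fN^{-2m/(2m\alpha+d)}\right)\to1 .$$

*Proof.* Here constants may depend on $f$ and $\Delta$. Put $e=\hat f-f$ and $L=I+(-\sum_i\partial_i^2)^m$. Since $f$ is admissible, $\langle\hat f,e\rangle_{\mathcal H}\le0$, and so

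$$\|e\|_{\mathcal H}^2\le-\langle f,e\rangle_{\mathcal H}\le\|Lf\|\,\|e\|. \tag{19}$$

Because $\int fLf=\|f\|_{\mathcal H}^2>0$, there is a dyadic cube $Q_0$ on which $Lf$ has constant sign and $|Lf|\ge c$.

Let $\ell$ be the largest dyadic length with $N\ell^{2m\alpha+d}\le\kappa$. The number of observations with $\Delta-|\xi_n|<\ell^{2m}$ is binomial, with mean at most $C\kappa\ell^{-d}$. Fix $\kappa$ so that this is at most $|Q_0|\ell^{-d}/4$. By Chebyshev's inequality, with probability tending to one, at least half of the dyadic cubes of side $\ell$ in $Q_0$ contain no such observation.

Let $Q$ be one of these cubes. We claim that $\|e\|_{L_\infty(Q)}\ge c\ell^{2m}$. We may assume $\|e\|_{L_\infty(Q)}<\ell^{2m}$, in which case $\hat f$ satisfies all constraints in $Q$ strictly. With $\psi_Q$ as in the preceding proof, $\hat f\pm t\psi_Q$ is admissible for small $t$. Hence $\langle\hat f,\psi_Q\rangle_{\mathcal H}=0$, and

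$$c\ell^d\le\left|\int\psi_QLf\right|=\left|\int eL\psi_Q\right|\le C\ell^{d-2m}\|e\|_{L_\infty(Q)}.$$

This proves the claim. Sum the square of (9) over these cubes and use (19) to obtain

$$c\ell^{4m}\le\|e\|^2+\ell^{2m}\|Lf\|\,\|e\|.$$

It follows that $\|e\|\ge c\ell^{2m}$. ∎

### B. *Choice of Tolerance and Relation to Other Methods*

The results use the true range of the noise, but a small overestimate is harmless. Suppose (1) is solved with tolerance $\Delta+\delta$, where $\delta\ge0$. The function $g$ of Lemma 4 remains admissible, and each $\tau_Q$ increases by $\delta$. Thus (6) holds with the additional term $C\delta^2$, and the error rate in Corollary 1 is unchanged if $\delta=O(\varepsilon_N)$.

For a Euclidean ball of observations, the minimax robust reconstruction is a smoothing spline [1]. A smoothing spline with a prescribed parameter is linear in $\mathbf y$. Under independent uniform noise, a linear method has the same mean squared error as under Gaussian noise of equal variance. Its worst-case root mean squared error on an $H^r$ ball is therefore at least of order $N^{-r/(2r+d)}$ [19]. For $d=1$ and $r=2$, this is $N^{-2/5}$, whereas Corollary 1 gives $N^{-2/3}$ in probability.

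For exact kernel interpolation, rates beyond the order of the RKHS were obtained by Schaback [20], and (19) is the constrained analogue of his doubling argument. Rates for functions outside the RKHS were obtained by Narcowich, Ward and Wendland [21], with constants that depend on how evenly the points are spaced. Here the informative points are those whose noise is near $\pm\Delta$, and these points form random clusters. The graded mesh confines the effect of each cluster to its neighborhood.

## IV. Conclusion

For the Sobolev norm (2), random observation points, and noise of known range satisfying (3), minimax robust reconstruction over a box adapts to the smoothness of the unknown function without any tuning. Throughout the range of Corollary 1, it attains the optimal $L_2$ rate in probability and uses $O(N^{d/(\alpha r+d)})$ kernel terms. Within that range, the order of the RKHS affects the constants but not the rate.

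The proof relies on the norm (2) being an integral of local terms. We have not treated fractional orders or the Gaussian kernel, smoothness $r\le d/q$, or the size of the error on the exceptional event.
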